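# SHARP CONDITIONS FOR THE CONSISTENCY OF BOOSTING WITH HIGH-MULTIVARIATE RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when multivariate $L_2$Boosting is consistent in a linear model with $p$ predictors, $q$ responses and $n$ observations. Lutz and Bühlmann (2006) state consistency for almost exponentially large $p$ and $q$, given bounded predictors, finitely many error moments and coefficients of bounded $\ell_1$-norm. We show that this statement needs repair: with $s>2$ error moments, the exact condition on the response dimension is $q=o(n^{s-1})$. We then prove that the same algorithm, applied to truncated and centered responses, is consistent whenever $\log(pq)=o(n)$. This requires only uniformly integrable squared predictors, and no moments of the errors. More generally, if $d$ responses carry signals of bounded variance and $\ell_1$-norm $\rho$, the loss per such response tends to zero when $N\log(epq/N)=o(nd)$, where $N=\min(d\rho^2,pq)$. If this condition fails, no estimator is uniformly consistent.

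*Key words and phrases:* Heavy tails, high-multivariate regression, $L_2$Boosting, minimax lower bound, truncation.

## 1. Introduction

$L_2$Boosting builds a regression estimate by repeatedly fitting a simple model to the current residuals (Friedman (2001), Bühlmann and Yu (2003)). Bühlmann (2006) proved its consistency in high-dimensional linear models with arbitrarily correlated predictors. Lutz and Bühlmann (2006), abbreviated LB below, extended the method to $q$ responses. Their Theorem 1 asserts consistency for $p,q=O(\exp(Cn^{1-\xi}))$ if the predictors are bounded, the errors have $s>2/\xi$ moments, and the whole coefficient matrix has bounded $\ell_1$-norm.

Later theory mostly concerns a single response. Closest to our work is Sancetta (2016), who obtains rates, allows dependent data, and lets the $\ell_1$-norm grow as $o((n/\log p)^{1/2})$. For this he needs more than two error moments, and either bounded predictors with $\log p=O(n^a)$, $a<1$, or more than four predictor moments with polynomial $p$. Champion, Cierco-Ayrolles, Gadat and Vignes (2014) study support recovery and two multi-task variants. Rates under additional structural conditions appear in Luo, Spindler and Kueck (2016) and Su, Li and Liu (2026). For $\ell_1$-constrained least squares, the admissible growth of the norm has been studied by Greenshtein and Ritov (2004), Bartlett, Mendelson and Neeman (2012) and, with heavy tails, Oliveira and Thompson (2017).

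We give necessary and sufficient conditions for the multivariate problem. A large $q$ has an effect that a large $p$ does not have: every new response brings $n$ new errors, and boosting chases the most extreme of them. As a result, Theorem 1 of LB is false as stated. In Section 5 we give a counterexample and find the exact number of responses that the algorithm tolerates.

Our main result, in Section 4, shows that truncating and centering the responses removes this obstacle. Boosting is then consistent in precisely those regimes of dimension and sparsity in which some estimator is. The predictors may be heavy-tailed and the errors may be Cauchy. The $\ell_1$-norm may grow, and all responses may carry signal, in which case $q$ is unrestricted.

Truncation is a known remedy for heavy tails. See Fan, Wang and Zhu (2021) for penalized multi-task regression, and Sun, Zhou and Fan (2020) for the related Huber loss; both work under moment conditions. Robust boosting algorithms were proposed by Lutz, Kalisch and Bühlmann (2008). What is new here, to our knowledge, is the exact range of consistency of boosting, with and without truncation.

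## 2. Multivariate Linear Regression

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where

$$y=B^Tx+e,\qquad e\text{ is independent of }x,\qquad \mathbb Ex_j=0,\quad \mathbb Ex_j^2=1. \tag{2.1}$$

In matrix form, $Y=XB+E$. The model may change with $n$, and we usually suppress this in the notation. The coordinates of $e$ may be arbitrarily dependent.

We write $X_j$, $B_k$, etc., for columns, and $\iota_k$ for the $k$th coordinate vector. For vectors or matrices with $n$ rows, put $(U,U')_n=n^{-1}\operatorname{tr}(U^TU')$ and $|U|_n^2=(U,U)_n$. Let $V=\mathbb Exx^T$ and $w_j=|X_j|_n$. For $u\in\mathbb R^p$, and for vectors or matrices $A$ with $p$ rows, put

$$\|u\|_V^2=u^TVu,\qquad \|A\|_1=\sum_{j,k}|A_{jk}|,\qquad \|A\|_w=\sum_{j,k}w_j|A_{jk}|.$$

## 3. $L_2$Boosting for Multivariate Linear Regression

### 3.1. The loss function

Let $\Gamma$ be a positive definite implementing covariance matrix, and let $\Omega=\Gamma^{-1}$. Boosting works with the inner product $\langle U,U'\rangle=(U,U'\Omega)_n$ on $n\times q$ matrices, whose norm we denote by $\|\cdot\|$. As in LB, an estimate is judged by its prediction loss at a new observation,

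$$\mathcal L(\hat B)=\operatorname{tr}\{(\hat B-B)^TV(\hat B-B)\Omega\}.$$

### 3.2. The boosting algorithm

The componentwise base procedure chooses among the unit vectors $G_{jk}=X_j\iota_k^T/(w_j\Omega_{kk}^{1/2})$, where columns with $w_j=0$ are omitted. Fix a step size $0<\nu\le1$. For an $n\times q$ input matrix $Z$, the algorithm of LB is as follows.

*Step 1.* Put $\hat B^{(0)}=0$.

*Step 2.* For $m=1,2,\dots$, choose $(j,k)$ to maximize $|\langle Z-X\hat B^{(m-1)},G_{jk}\rangle|$, and call the corresponding inner product $c_m$. Obtain $\hat B^{(m)}$ by adding $\nu c_m/(w_j\Omega_{kk}^{1/2})$ to entry $(j,k)$ of $\hat B^{(m-1)}$.

Iteration $m$ adds $\nu c_mG_{jk}$ to the fit. It lowers the squared norm of the residual by $\nu(2-\nu)c_m^2\ge\nu c_m^2$.

### 3.3. Truncated responses

LB take $Z=Y$. For $\tau\ge 1$, let $\psi(v)=\max(-\tau,\min(v,\tau))$ act entrywise, and let $\Pi$ be the projection that subtracts column means. *Truncated $L_2$Boosting* is the same algorithm with input

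$$Z=\Pi\,\psi(Y).$$

## 4. Consistency of Truncated $L_2$Boosting

Sparsity is described by two sequences, $1\le d=d_n\le q$ and $\rho=\rho_n\ge1$. One may think of $d$ as the effective number of responses with signal, and of $\rho$ as the $\ell_1$-norm per such response. In the following assumptions, the constants $K,\kappa\ge1$ and the functions $\varphi,\chi$ do not depend on $n$, and $\varphi(t),\chi(t)\to0$ as $t\to\infty$.

**(C1)** $\mathbb E[(u^Tx)^2\,1\{|u^Tx|>t\}]\le\varphi(t)$ whenever $\|u\|_V\le1$ and $\|u\|_1\le\rho$.

**(C2)** The numbers $\omega_k=\|B_k\|_V^2+\|B_k\|_1/\rho$ satisfy $\max_k\omega_k\le K$ and $\sum_k\omega_k\le Kd$.

**(C3)** $\sum_l|\Omega_{kl}|\le\kappa$ and $\Omega_{kk}\ge1/\kappa$ for all $k$. If $d_n$ is unbounded, $\Gamma$ is diagonal.

**(C4)** $\mathbb P(|e_k|\ge t)\le\chi(t)$ for all $k$.

For bounded $\rho$, (C1) says only that the $x_j^2$ are uniformly integrable. This follows from $v^21\{|v|>t\}\le4(|v|-t/2)_+^2$ and the convexity of the right side. For any $\rho$, (C1) holds if $(\mathbb E|u^Tx|^r)^{1/r}\le C\|u\|_V$ for some $r>2$ and all $u$. Examples are Gaussian designs, and multivariate $t$ designs with a fixed number of degrees of freedom above two, whatever their correlations. Assumption (C4) is tightness of the errors.

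For $d=\rho=1$, (C2) and (C3) are the assumptions (A2) and (A3) of LB, while (C1) and (C4) are much weaker than their (A4) and (A5).

Define

$$N=\min(d\rho^2,pq),\qquad \gamma=\gamma_n=\frac{N}{nd}\log\frac{epq}{N},\qquad \varepsilon_n=\gamma^{1/8}+\varphi(\gamma^{-1/16}).$$

Note that $\gamma\ge1/n$, and that $\gamma_n\to0$ implies $\varepsilon_n\to0$. We measure the number of iterations $m_n$ on the scale

$$M=M_n=\frac{\nu m_n}{d\rho^2}.$$

**Theorem 1.** *Assume* (C1)–(C4) *in model* (2.1), *and let $\gamma_n\to0$. Choose $M_n\to\infty$ and $\tau_n\to\infty$ with $M_n\tau_n^2\varepsilon_n\to0$, for example $M_n\asymp\tau_n\asymp\varepsilon_n^{-1/4}$. Then truncated $L_2$Boosting satisfies*

$$\frac{\mathcal L(\hat B^{(m_n)})}{d}=O_P\Big(M_n^{-1/5}+M_n\tau_n^2\varepsilon_n+\varphi\big(\tfrac{\tau_n}{2K}\big)+\chi\big(\tfrac{\tau_n}{2}\big)^2\Big)=o_P(1). \tag{4.1}$$

The theorem applies to every sequence of models satisfying the assumptions, so the convergence is uniform over them. The condition $\gamma_n\to0$ cannot be weakened by any method, even for very regular distributions.

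**Theorem 2.** *Let the $x_j$ be independent random signs, $e\sim\mathcal N(0,I)$ and $\Gamma=I$. If $\gamma_n\not\to0$, there is $c>0$ such that*

$$\limsup_{n\to\infty}\ \inf_{\hat B}\ \sup_B\ \mathbb P\{\mathcal L(\hat B)\ge cd\}\ge0.15,$$

*where $\hat B$ ranges over all estimators and $B$ over all matrices satisfying* (C2).

All proofs are collected in Section 7.

**Remark 1.** In Theorem 1, $\Gamma$ may be estimated from the same data, provided that every realization satisfies (C3). The probabilistic bounds in the proof involve $\Gamma$ only through $\kappa$.

**Remark 2.** Neither (C1) nor (C4) can be dropped, even for $p=q=1$. If $x$ equals $\pm n$ with probability $n^{-2}/2$ each and is zero otherwise, then $X=0$ with probability tending to one. If $e\sim\mathcal N(0,n^2)$, the information about $B$ tends to zero.

### 4.1. Three regimes with large response dimension $q$

The setting of LB is $d=\rho=1$. Here $\gamma_n\to0$ means $\log(pq)=o(n)$, and (4.1) gives $\mathcal L=o_P(1)$. Under their assumptions one can simply take $m_n=\tau_n=\lceil\log n\rceil$.

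For $d=1$ and $\rho^2\le pq$, the total signal variance is bounded but the $\ell_1$-norm grows. The exact condition for $\mathcal L=o_P(1)$ is $\rho^2\log(epq/\rho^2)=o(n)$.

For $d=q$ and $\rho^2\le p$, every response may have its own signal, which (A2) of LB excludes when $q$ grows. With $\Gamma=I$, the quantity $\mathcal L/q$ is the average prediction error used in their simulations. The exact condition is $\rho^2\log(ep/\rho^2)=o(n)$, and it does not involve $q$.

## 5. Multivariate $L_2$Boosting without Truncation

In this section $Z=Y$ and $d=1$, so that both the estimator and the criterion are those of LB.

**Proposition 1.** *Let $p=1$, $q=n^6$, $B=0$ and $\Gamma=I$. Let $x$ be a random sign, and let the $e_k$ be independent $t_5$ variables. Then assumptions* (A1)–(A5) *of LB hold with $\xi=1/2$ and $s=9/2$, but $\inf_{m\ge1}\mathcal L(\hat B^{(m)})\to\infty$ in probability.*

The step that fails in LB is their Lemma 1(ii), where a bound for one error vector is used for all $q$ of them at once. The true boundary is governed by

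$$\delta_n=\frac{q\,\rho^{s-2}\min(p,\rho^2)}{n^{s-1}}.$$

**Theorem 3.** *Let $s>2$ and $\rho^2\log^2(e\rho)\log(pn)=o(n)$. Consider the models* (2.1) *that satisfy* (C2) *and* (C3) *with $d=1$, together with $|x_j|\le K$, $\mathbb Ee_k=0$ and $\mathbb E|e_k|^s\le K$.*

(a) *If $\delta_n\to0$, put*

$$a_n=\max\Big\{\frac1{\log n},\ \delta_n^{1/(4s)},\ \Big(\frac{\rho^2\log^2(e\rho)\log(pn)}{n}\Big)^{1/4}\Big\}.$$

*Then $\mathcal L(\hat B^{(m_n)})=o_P(1)$ whenever $M_n\to\infty$ and $M_na_n\to0$.*

(b) *If $\delta_n\not\to0$, there are $c>0$ and a sequence of such models, with $\Gamma=I$, for which*

$$\limsup_{n\to\infty}\ \mathbb P\Big\{\inf_{m\ge0}\mathcal L(\hat B^{(m)})\ge c\Big\}>0.$$

Part (b) covers every stopping rule, even one that knows $B$. For bounded $\ell_1$-norm and $\log p=o(n)$, the untruncated algorithm is therefore uniformly consistent if and only if $q=o(n^{s-1})$.

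With light tails or few responses, the untruncated algorithm reaches the limit set by Theorem 2.

**Proposition 2.** *Assume* (C1)–(C3) *with $d=1$, and let $\gamma_n\to0$ and $\mathbb Ee=0$. Suppose that the $e_k$ are sub-Gaussian with a common constant, or that $q$ is bounded and the $e_k^2$ are uniformly integrable. Then $\mathcal L(\hat B^{(m_n)})=o_P(1)$ whenever $M_n\to\infty$ and $M_n\varepsilon_n\to0$.*

For $q=1$ and i.i.d. data from (2.1), this weakens the conditions of Bühlmann (2006) and Sancetta (2016) for consistency at bounded $\ell_1$-norm. Uniformly integrable squares and $\log p=o(n)$ suffice.

## 6. Conclusions

Under a moment condition on the errors, multivariate $L_2$Boosting tolerates only polynomially many responses, and Theorem 3 gives the exact order. After truncation and centering, its range of consistency is the largest possible for any estimator.

Some questions remain open. The exponents in (4.1) are not optimized, and we claim sharpness only for the boundaries of consistency. The tuning uses $d$, $\rho$ and $\varphi$, though not $B$ itself. We have not treated time series, or non-diagonal $\Gamma$ together with unbounded $d$.

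## 7. Proofs

### 7.1. Proof of Theorem 1

We bound the error at the design points, control the noise, and then pass to a new observation.

**The sample version**

The first lemma adapts the recursion of DeVore and Temlyakov (1996). Sancetta (2016) has a version for noisy data, and also uses the square-root growth of the $\ell_1$-norm. Temlyakov (2023) has bounds that, like (7.3), involve both norms of the target.

**Lemma 1.** *Assume* (C2), (C3) *and $M\ge1$. Suppose that, with probability tending to one, $W=Z-XB$ satisfies*

$$2(W,XA)_n\le\frac{|XA|_n^2}{2\kappa}+\frac\lambda\rho\|A\|_w+d\eta\qquad\text{for all }A\in\mathbb R^{p\times q}, \tag{7.1}$$

*where $\lambda\ge0$ is deterministic, $\lambda^2M=O(1)$ and $0\le\eta=O_P(1)$. Then $\Delta=\hat B^{(m)}-B$ satisfies*

$$\|X\Delta\|^2=d\cdot O_P(M^{-1/5}+\lambda M^{1/2}+\eta),\qquad \|\Delta\|_w=O_P(M^{1/2}d\rho).$$

**Proof.** Put $\|A\|_*=\sum_{j,k}w_j\Omega_{kk}^{1/2}|A_{jk}|$, which is within a factor $\kappa^{1/2}$ of $\|A\|_w$. By (C3), the operator norm of $\Omega$ is at most $\kappa$. Hence $|XA\Omega|_n^2\le\kappa\|XA\|^2$, and also $\|A\Omega\|_w\le\kappa\|A\|_w$. Applying (7.1) to $A\Omega$ gives

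$$2\langle W,XA\rangle\le\tfrac12\|XA\|^2+\mu\|A\|_*+d\eta,\qquad \mu=\kappa^{3/2}\lambda/\rho.$$

Define

$$Q_l=\|Z-X\hat B^{(l)}\|^2-\|W\|^2,\qquad R=\|B\|_*,\qquad b_l=R+\nu\sum_{i\le l}|c_i|,$$

and put $\ell=b_m-R$, $t=\nu m$ and $H=2\|XB\|^2+2\mu R+2d\eta$. Then $\|\hat B^{(l)}-B\|_*\le b_l$. Since $Q_0=\|XB\|^2+2\langle W,XB\rangle$ and $Q_m=\|X\Delta\|^2-2\langle W,X\Delta\rangle$,

$$Q_0\le\tfrac32\|XB\|^2+\mu R+d\eta,\qquad Q_m\ge\tfrac12\|X\Delta\|^2-\mu b_m-d\eta. \tag{7.2}$$

By the Cauchy–Schwarz inequality,

$$\ell^2\le t\,\nu\sum_{i\le m}c_i^2\le t(Q_0-Q_m)\le t(H+\mu\ell),$$

so that $\ell\le(tH)^{1/2}+\mu t$.

We next show that

$$Q_m\le(2H^4R^2/t)^{1/5}. \tag{7.3}$$

We may assume $Q_m>0$, and then $Q_l>0$ for all $l\le m$. Convexity and the greedy choice give

$$Q_l\le2\langle Z-X\hat B^{(l)},X(B-\hat B^{(l)})\rangle\le2|c_{l+1}|b_l.$$

With $v=\nu|c_{l+1}|/b_l$ we obtain $Q_{l+1}\le Q_l-\nu c_{l+1}^2\le Q_le^{-v/2}$ and $b_{l+1}\le b_le^v$. Thus $Q_m^2b_m\le Q_0^2R\le H^2R$. Summing $Q_m\le2|c_{l+1}|b_m$ over $l<m$ gives $tQ_m\le2b_m^2$. Together these inequalities yield $tQ_m^5\le2H^4R^2$, which is (7.3).

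Finally, $\mathbb E\|B\|_w\le Kd\rho$ and $\mathbb E|XB|_n^2\le Kd$. Therefore $R=O_P(d\rho)$ and $H=O_P(d)$. As $t=Md\rho^2$, we get $b_m=O_P(M^{1/2}d\rho)$, which bounds $\|\Delta\|_w$. Inserting these orders into (7.2) and (7.3) bounds $\|X\Delta\|^2$. ∎

**A bound for the noise**

A maximum over all $pq$ correlations would introduce $\log q$, which is too large when $d$ grows. We instead add up expected contributions of the columns. The proof uses Maurey's randomization, as in Barron, Huang, Li and Luo (2008) and Bellec (2019).

**Lemma 2.** *Let $\Xi$ be a random $n\times q$ matrix with $\mathbb E[\exp(v^T\Xi_k)\mid X]\le\exp(\sigma^2v^Tv/2)$ for all $k$ and $v\in\mathbb R^n$. There is $\eta\ge0$ with $\mathbb E\eta\le32\kappa\sigma^2\gamma$ such that, for all $A$,*

$$2(\Xi,XA)_n\le\frac{|XA|_n^2}{4\kappa}+\frac{\sigma(8\gamma)^{1/2}}{\rho}\|A\|_w+d\eta.$$

**Proof.** Condition on $X$, discard its zero columns, and rescale so that $w_j=1$. Put $\alpha=1/(4\kappa)$ and $\Phi_k(u)=2(\Xi_k,Xu)_n-\alpha|Xu|_n^2$.

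Suppose first that $N=pq$, and let $P_X$ project onto the column space of $X$. Then $\sup_u\Phi_k(u)=|P_X\Xi_k|_n^2/\alpha$, which has mean at most $\sigma^2p/(\alpha n)$. These bounds sum to $4\kappa\sigma^2d\gamma$, which proves the claim in this case.

Otherwise $N=d\rho^2$, and $L=\log(epq/N)=n\gamma/\rho^2\ge1$. For $\beta=\alpha n/(2\sigma^2)$, the hypothesis gives $\mathbb E\exp\{\beta\Phi_k(u)\}\le1$ for every $u$. Let $h=\{L/(\alpha\beta)\}^{1/2}$ and

$$T_k=\beta^{-1}\log\sum_{z\in\mathbb Z^p}\exp\{\beta\Phi_k(hz)-L\|z\|_1\}.$$

The term $z=0$ shows that $T_k\ge0$. By Jensen's inequality,

$$\sum_k\mathbb ET_k\le\frac{pq}\beta\log\Big(1+\frac2{e^L-1}\Big)\le\frac{4pqe^{-L}}\beta\le32\kappa\sigma^2d\gamma.$$

By construction, $\Phi_k(hz)\le T_k+L\|z\|_1/\beta$ for all $z\in\mathbb Z^p$.

Given $u$, round the numbers $u_j/h$ independently and without bias to neighboring integers $z_j$. Then $\mathbb E|z_j|=|u_j|/h$ and $\operatorname{Var}z_j\le|u_j|/h$. The average of $\Phi_k(hz)$ over the rounding is therefore at least $\Phi_k(u)-\alpha h\|u\|_1$. Hence

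$$\Phi_k(u)\le T_k+\Big(\alpha h+\frac L{\beta h}\Big)\|u\|_1=T_k+\frac{\sigma(8\gamma)^{1/2}}\rho\|u\|_1.$$

Take $u=A_k$, sum over $k$, and put $\eta=\sum_kT_k/d$. ∎

**From the sample to the population**

With heavy-tailed predictors, the entries of $X^TX/n$ need not converge uniformly. A one-sided bound is enough. We prove it for sparse vectors and extend it by sampling, following Oliveira (2016) and Lecué and Mendelson (2017).

**Lemma 3.** *Assume* (C1) *and $\gamma_n\to0$. There is $\zeta=O_P(\varepsilon_n)$ such that, with probability tending to one,*

$$\|u\|_V^2\le2|Xu|_n^2+\zeta\rho^{-2}\|u\|_w^2\qquad\text{for all }u\in\mathbb R^p. \tag{7.4}$$

**Proof.** Let $S=\min(p,\lceil\gamma^{-1/2}\rho^2\rceil)$ and $g(v)=v\log\{epq/(dv)\}$. On $(0,pq/d]$, the function $g$ increases and $g(v)/v$ decreases. We have $g(N/d)=n\gamma$, and $S\le2\gamma^{-1/2}N/d$ once $\gamma\le1$. Therefore

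$$S\log(ep/S)\le g(S)\le2n\gamma^{1/2}.$$

Let $D$ be the largest absolute difference between empirical and true probabilities of half-spaces $\{u^Tx>v\}$ with $S$-sparse $u$. For a fixed support these sets have VC dimension at most $S+1$, so the expected largest difference is at most $C(S/n)^{1/2}$ (Vershynin (2018), Theorem 8.3.23). The bounded differences inequality and a union bound over the $\binom pS$ supports give

$$D=O_P\big(\{S\log(ep/S)/n\}^{1/2}\big)=O_P(\gamma^{1/4}).$$

Let $u$ be $S$-sparse, with $\|u\|_V\le1$ and $\|u\|_1\le\rho$. Writing $\min\{(u^Tx)^2,t^2\}=\int_0^{t^2}1\{(u^Tx)^2>v\}\,dv$, we find

$$|Xu|_n^2\ge\|u\|_V^2-\varphi(t)-2t^2D.$$

Take $t=\gamma^{-1/16}$ and $\zeta_0=\varphi(t)+2t^2D=O_P(\varepsilon_n)$. By homogeneity, every $S$-sparse $u$ satisfies

$$(1-\zeta_0)\|u\|_V^2\le|Xu|_n^2+\zeta_0\rho^{-2}\|u\|_1^2. \tag{7.5}$$

Work on the event $\zeta_0\le1/4$. Taking $u=\iota_j$ shows that $w_j^2\ge1/2$ for all $j$, so $\|u\|_1^2\le2\|u\|_w^2$. If $S=p$, the proof is complete.

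Otherwise, fix any $u\ne0$. Let $\tilde u$ be the average of $S$ independent vectors, each equal to $\|u\|_w\operatorname{sign}(u_j)\iota_j/w_j$ with probability $w_j|u_j|/\|u\|_w$. Then $\tilde u$ is $S$-sparse, has mean $u$, and $\|\tilde u\|_w=\|u\|_w$. Averaging over $\tilde u$ only,

$$\mathbb E\|\tilde u\|_V^2\ge\|u\|_V^2,\qquad \mathbb E|X\tilde u|_n^2\le|Xu|_n^2+\|u\|_w^2/S.$$

The average of (7.5) at $\tilde u$ now gives (7.4), with $\zeta=4\zeta_0+2\gamma^{1/2}$. ∎

Inequality (7.4) extends to matrices without any lower bound on the eigenvalues of $\Omega$. Apply it to $u=\Delta g$ and average over an independent $g\sim\mathcal N(0,\Omega)$. Since $\|\Delta g\|_w\le\sum_k|g_k|\,\|\Delta_k\|_w$, Minkowski's inequality yields

$$\mathcal L(\hat B^{(m)})\le2\|X\Delta\|^2+\kappa\zeta\rho^{-2}\|\Delta\|_w^2. \tag{7.6}$$

For diagonal $\Gamma$, applying (7.4) to each column gives the stronger bound

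$$\mathcal L(\hat B^{(m)})\le2\|X\Delta\|^2+\kappa\zeta\rho^{-2}\sum_k\|\Delta_k\|_w^2. \tag{7.7}$$

**The effect of truncation**

Put $\mu_k(v)=\mathbb E\psi(v+e_k)$ and

$$r_k(v)=\mu_k(v)-\mu_k(0)-v=-\int_0^v\mathbb P(|t+e_k|\ge\tau)\,dt.$$

Then $r_k(v)^2\le v^2\chi(\tau/2)^2+v^21\{|v|>\tau/2\}$. Define the matrices

$$F=XB,\qquad \Xi_{ik}=\psi(Y_{ik})-\mu_k(F_{ik}),\qquad U_{ik}=r_k(F_{ik}).$$

Centering removes the constants $\mu_k(0)$, and so

$$W=\Pi\Xi+W',\qquad W'=\Pi U-(I-\Pi)F.$$

In particular, a response without signal contributes nothing to $W'$.

Given $X$, each column of $\Xi$ has independent centered entries, each lying in an interval of length $2\tau$. By Hoeffding's lemma, and because $\Pi$ is a contraction, Lemma 2 applies to $\Pi\Xi$ with $\sigma=\tau$.

To bound $W'$, put $t_k=\max(\|B_k\|_V,\|B_k\|_1/\rho)$. By (C2), $t_k\le K$ and $\sum_kt_k^2\le K^2d$. Applying (C1) to $B_k/t_k$ for the nonzero columns gives

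$$\mathbb E|U|_n^2\le Kd\,\chi(\tau/2)^2+K^2d\,\varphi\big(\tfrac{\tau}{2K}\big).$$

Since $\mathbb Ex=0$, we also have $\mathbb E|(I-\Pi)F|_n^2\le Kd/n$. Moreover,

$$2(W',XA)_n\le\frac{|XA|_n^2}{4\kappa}+4\kappa|W'|_n^2. \tag{7.8}$$

Thus (7.1) holds with

$$\lambda=\tau(8\gamma)^{1/2},\qquad \eta=O_P\Big(\tau^2\gamma+\chi(\tau/2)^2+\varphi\big(\tfrac{\tau}{2K}\big)\Big).$$

As $\gamma^{1/2}\le\varepsilon_n$ for large $n$, Lemma 1 shows that $\|X\Delta\|^2/d$ has the order stated in (4.1).

**Completion of the proof**

If $d$ is bounded, Lemma 1 shows that the last term of (7.6) is $O_P(M\varepsilon_n)$, and (4.1) follows.

Now let $\Gamma$ be diagonal, and suppose that response $k$ is selected $m_k$ times. Such a step increases $\|\hat B_k\|_w$ by at most $\nu|c_l|\Omega_{kk}^{-1/2}$, and lowers $|Z_k-X\hat B_k|_n^2$ by at least $\nu c_l^2/\Omega_{kk}$. The other steps change neither quantity. The Cauchy–Schwarz inequality gives

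$$\|\hat B_k^{(m)}\|_w^2\le\nu m_k|Z_k|_n^2\le\nu m_k\tau^2.$$

These bounds sum to $M\tau^2d\rho^2$. By Minkowski's inequality, $\sum_k\mathbb E\|B_k\|_w^2\le\sum_k\|B_k\|_1^2\le K^2d\rho^2$. The last term of (7.7) is therefore $O_P(dM\tau^2\varepsilon_n)$, and (4.1) follows again. ∎

### 7.2. Proof of Theorem 2

We use a standard reduction to testing; see Raskutti, Wainwright and Yu (2011) for lower bounds with one response. Pass to a subsequence on which $\gamma_n\ge\gamma_0>0$. Put

$$c_0=\min(1/36,\gamma_0/10),\qquad a^2=c_0d/N,\qquad L=\lceil pq/N\rceil.$$

List the entries of $B$ column by column, and form $\lfloor pq/L\rfloor$ consecutive blocks of length $L$. The number of blocks lies between $N/4$ and $N$. Independently in each block, set one uniformly chosen entry to $\pm a$ with a random sign. All other entries are zero.

Since $1/\rho\le(d/N)^{1/2}$, each nonzero entry contributes $a^2+a/\rho\le d/(3N)$ to its $\omega_k$. A column meets at most $p/L+2\le3N/d$ blocks. Hence (C2) always holds.

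Fix a block and condition on all the others. Let $P_1,\dots,P_{2L}$ be the possible laws of the data, and let $P_0$ be the law when this block is zero. The Kullback–Leibler divergences satisfy

$$\operatorname{KL}(P_v,P_0)=\frac{na^2}2\le\frac{c_0\log(eL)}{2\gamma_0}\le0.1\log(2L).$$

Decode the block as the candidate nearest to $\hat B$, and let $\mathcal A_v$ be the event that the result is $v$. The inequality $\mathbb E_Ph\le\operatorname{KL}(P,Q)+\log\mathbb E_Qe^h$, with $h=\log(2L)1_{\mathcal A_v}$, gives

$$P_v(\mathcal A_v)\log(2L)\le0.1\log(2L)+\log\{1+(2L-1)P_0(\mathcal A_v)\}.$$

By concavity, the average of the last term over $v$ is at most $\log\{2-1/(2L)\}\le0.6\log(2L)$. Each block is thus decoded wrongly with probability at least $0.3$.

It follows that, with probability at least $0.15$, a fraction of at least $0.15$ of the blocks is wrong. As $V=I$, every wrong block adds at least $a^2/2$ to the loss. On this event $\mathcal L(\hat B)\ge c_0d/60$. ∎

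### 7.3. Proof of Theorem 3

**Sufficiency**

Write $a=a_n$, and note that $a\to0$. For large $n$ we have $q\le n^{s-1}$ and $\rho^2\le n$.

We use the following case of Theorem 1.1 of Brugiapaglia, Dirksen, Jung and Rauhut (2021). If $|x_j|\le K$, there is $C=C(K)$ such that, whenever $S\ge1$ and $n\ge CS\log(ep)\log^2(CS)$,

$$\sup\Big\{\big|\,|Xu|_n^2-\|u\|_V^2\big|:\ \|u\|_V\le1,\ \|u\|_1^2\le S\Big\}\le\frac12$$

with probability at least $1-2\exp\{-n/(CS)\}$.

Take $S=\rho^2/a$. The condition on $n$ holds, because its right side is $O(a^{-3}\rho^2\log^2(e\rho)\log(pn))=O(an)$. By homogeneity, with probability tending to one,

$$\|u\|_V^2\le2|Xu|_n^2+a\rho^{-2}\|u\|_1^2\qquad\text{for all }u.$$

Taking $u=\iota_j$ gives $w_j\ge1/2$ for large $n$. Hence $\|A\|_1\le2\|A\|_w$, and (7.4) holds with $\zeta=4a$.

To verify (7.1), split the errors by absolute size at $T_0=\rho/a$ and $T=a^2n/\rho$. For large $n$, $T\ge T_0$ and $T\ge n^{1/2}/\log^2n$.

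*Errors up to $T_0$.* The variable $x_je_k1\{|e_k|\le T_0\}$ is centered, is bounded by $KT_0$, and has variance at most $K$. By Bernstein's inequality, its sample mean exceeds $a/\rho$ in absolute value with probability at most

$$2\exp\{-na^2/(3K\rho^2)\}\le2(pn)^{-1/(3Ka^2)}.$$

The sum over all $pq$ pairs tends to zero.

*Errors between $T_0$ and $T$.* We argue as in Fuk and Nagaev (1971). Put $v_{ik}=|E_{ik}|1\{T_0<|E_{ik}|\le T\}$, so that $\mathbb Ev_{ik}\le Ka/\rho$. Let $\theta=(s-2)/4$ and $h=\theta\log(n)/T$. Separating the cases $hv_{ik}\le1$ and $hv_{ik}>1$ gives

$$\mathbb E\exp(hv_{ik})\le1+2hKa/\rho+Kn^\theta h^s.$$

Here $n^{1+\theta}h^s=O(n^{-\theta}\log^{3s}n)\to0$. Markov's inequality then yields

$$\mathbb P\Big\{\frac1n\sum_iv_{ik}>\frac{(2K+1)a}\rho\Big\}\le2\exp(-hna/\rho)=2n^{-\theta/a}.$$

The sum over $k\le q$ tends to zero. Since $|x_j|\le K$, these errors contribute at most $K(2K+1)a/\rho$ to every $|(X_j,E_k)_n|$, with probability tending to one.

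*Errors above $T$.* If $p\ge\rho^2$, the probability that any such error occurs is at most

$$KnqT^{-s}=Ka^{-2s}\delta_n\le K\delta_n^{1/2}\to0.$$

If $p<\rho^2$, subtract the means $\mathbb Ee_k1\{|e_k|>T\}$. These are at most $K/T\le Ka/\rho$ in absolute value, so they contribute at most $K^2a/\rho$ to each $|(X_j,E_k)_n|$. The remaining matrix $E'$ is independent of $X$. It has independent centered rows, and its entries have variance at most $KT^{2-s}$. Therefore

$$\mathbb E|P_XE'|_n^2\le KpqT^{2-s}/n\le Ka^{-2s}\delta_n\to0,$$

while $2(E',XA)_n\le|XA|_n^2/(2\kappa)+2\kappa|P_XE'|_n^2$.

Combining the three ranges gives (7.1) with $\lambda=O(a)$ and $\eta=o_P(1)$. Lemma 1 and (7.6) now give $\mathcal L(\hat B^{(m_n)})=o_P(1)+O_P(Ma)=o_P(1)$.

**Necessity**

We construct a model in which outliers must be fitted before the signal is touched. Pass to a subsequence on which $\delta_n\ge\delta_0>0$, and put

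$$J=\min(p,\lfloor\rho^2\rfloor),\qquad k_0=\lfloor\rho^2/J\rfloor,\qquad T=4n/\rho.$$

Then $nT^{-s}\to0$ and

$$qnT^{-s}=\frac{4^{-s}\delta_n\rho^2}{\min(p,\rho^2)}\ge\frac{4^{-s}\delta_0\rho^2}{2J}. \tag{7.9}$$

In particular, $k_0=o(q)$.

Let $x_1,\dots,x_J$ be independent random signs, and let any further predictors be copies of $x_1$. By merging the coefficients of identical predictors, we may regard $X$ as having $J$ columns, with $V=I$. For $k\le k_0$, put $e_k=0$ and $B_{jk}=1/(2\rho)$ for all $j\le J$. For $k>k_0$, put $B_k=0$, and let the $e_k$ be independent, equal to $\pm T$ with probability $T^{-s}/2$ each and zero otherwise. Since $\rho^2/2\le Jk_0\le\rho^2$, all assumptions hold, and $\sum_k\|B_k\|_V^2\ge1/8$.

Let $\hat V=X^TX/n$. With probability tending to one:

(i) all eigenvalues of $\hat V$ lie in $[1/2,2]$;

(ii) $|(X_j,Y_k)_n|\le1/\rho$ for all $j$ and all $k\le k_0$.

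For (i), the operator norm of $\hat V-I$ is $O_P((J/n)^{1/2})$ (Vershynin (2018), Theorem 4.6.1). For (ii), the $k_0$ signal responses coincide, and $2\rho n(X_j,Y_k)_n-n$ is a sum of $n(J-1)$ independent signs. Hoeffding's inequality bounds the failure probability by $2J\exp\{-n/(2J)\}$, which tends to zero because $J\log n=o(n)$.

Call a response *spiked* if its error column has exactly one nonzero entry, and let $N_1$ be the number of such responses. It is binomial, and (7.9) gives $\mathbb EN_1\ge c'\rho^2/J\ge c'$ for some $c'>0$ and large $n$. By the Paley–Zygmund inequality,

(iii) $N_1\ge c'\rho^2/(2J)$

holds with probability at least $c'/\{4(1+c')\}$.

Assume (i)–(iii). Until a response $k\le k_0$ is selected, the loss is at least $1/8$. Just before the first such selection, (ii) and the greedy rule show that all residual correlations are at most $1/\rho$ in absolute value.

Consider a spiked response $k$. Write $\beta$ for its current coefficient vector, $z=X^TY_k/n$, and $\beta^\circ=\hat V^{-1}z$ for its least squares solution. Every entry of $z$ is $\pm4/\rho$. At the moment just described,

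$$\|\beta^\circ\|_{\hat V}^2\ge\frac{8J}{\rho^2},\qquad \|\beta-\beta^\circ\|_{\hat V}^2=(z-\hat V\beta)^T\hat V^{-1}(z-\hat V\beta)\le\frac{2J}{\rho^2}.$$

The second inequality persists at all later iterations, because the residual sum of squares of each response never increases when $\Gamma=I$. From then on, the triangle inequality gives $\|\beta\|_{\hat V}^2\ge2J/\rho^2$, and so $\|\beta\|_V^2\ge J/\rho^2$. By (iii), the total loss is then at least $c'/2$.

Hence $\inf_m\mathcal L(\hat B^{(m)})\ge\min(1/8,c'/2)$ on an event whose probability stays away from zero. ∎

### 7.4. Proofs of Propositions 1 and 2

For Proposition 1, the assumptions of LB are immediate. The variables $z_k=(X_1,Y_k)_n$ are independent, and each is an average of $n$ independent $t_5$ variables. By symmetry, for fixed $t\ge1$,

$$\mathbb P(|z_k|>t)\ge\tfrac12\mathbb P(|e_k|>nt)\ge c(nt)^{-5}.$$

As $q=n^6$, we get $\max_k|z_k|\to\infty$ in probability. A response selected $m_k$ times has coefficient $\{1-(1-\nu)^{m_k}\}z_k$, and the first step selects the largest $|z_k|$. Thus $\mathcal L(\hat B^{(m)})\ge\nu^2\max_kz_k^2$ for every $m\ge1$. ∎

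For Proposition 2, in the sub-Gaussian case Lemma 2 applies directly to $W=E$. In the other case, choose $\tau_n\to\infty$ with $M_n\tau_n^2\varepsilon_n\to0$, for use in the proof only. Apply Lemma 2 to $\Xi=\psi(E)-\mathbb E\psi(E)$, and apply (7.8) to $W'=E-\Xi$, noting that

$$\mathbb E|W'|_n^2\le\sum_k\mathbb E\big[e_k^21\{|e_k|>\tau_n\}\big]\to0.$$

In both cases (7.1) holds with $\lambda^2M\to0$ and $\eta=o_P(1)$. Lemmas 1 and 3, together with (7.6), complete the proof. ∎

## References

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere.

Bartlett, P. L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probab. Theory Related Fields* **154**, 193-224.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* **25**, 3016-3040.

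Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* **53**, 231-269.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34**, 559-583.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* **98**, 324-339.

Champion, M., Cierco-Ayrolles, C., Gadat, S. and Vignes, M. (2014). Sparse regression and support recovery with $L_2$-Boosting algorithms. *J. Statist. Plann. Inference* **155**, 19-41.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* **5**, 173-187.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239-1266.

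Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* **29**, 1189-1232.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643-660.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* **10**, 971-988.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* **19**, 881-904.

Luo, Y., Spindler, M. and Kueck, J. (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

Lutz, R. W. and Bühlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. *Statist. Sinica* **16**, 471-494.

Lutz, R. W., Kalisch, M. and Bühlmann, P. (2008). Robustified $L_2$ boosting. *Comput. Statist. Data Anal.* **52**, 3331-3341.

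Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175-1194.

Oliveira, R. I. and Thompson, P. (2017). Sample average approximation with heavier tails II: localization in stochastic convex optimization and persistence results for the Lasso. arXiv:1711.04734.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976-6994.

Sancetta, A. (2016). Greedy algorithms for prediction. *Bernoulli* **22**, 1227-1277.

Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115**, 254-265.

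Temlyakov, V. N. (2023). On the rate of convergence of greedy algorithms. arXiv:2304.06423.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
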